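\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{times}
\usepackage[authoryear]{natbib}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\sm}{\operatorname{softmax}}
\newcommand{\tr}{\operatorname{tr}}
\begin{document}

{\LARGE \noindent Random starts, trivial fixed points, and the escape threshold of the symmetric information bottleneck}

\ \\
{\bf \noindent Keywords:} Symmetric Information Bottleneck, Dimensionality Reduction, Random Initialization, Trivial Fixed Points, Data Efficiency
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center} {\bf Abstract} \end{center}
The Generalized Symmetric Information Bottleneck (GSIB) compresses two variables at once. It is solved by iterating self-consistent equations, which have many trivial fixed points. We ask how large the trade-off parameter $\beta$ must be for a randomly started iteration to avoid them. For every joint distribution with roughly uniform marginals on $n$ symbols, the iteration collapses to independent encoders when $\beta\ll n^{1-1/\sqrt2}$, and this exponent is sharp. For binary compressions, under a delocalization condition, we find the threshold up to a factor $n^{o(1)}$. It is an infinite product of spectral moments of the distribution, weighted by powers of $1+\sqrt2$. For empirical distributions, the threshold rises from $n^{0.29\ldots}$ to $n$ as the sample size grows from $n$ to $n^2$, although informative solutions already exist at $\beta$ of order one. Thus more data make simultaneous compression harder to start.

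\section{Introduction}

Many experiments record two large-dimensional variables together, and both must be compressed before their relation can be understood. One can compress each of them separately with the Information Bottleneck (IB) \citep{tishby2000}, using the other as the supervision signal. Alternatively, the Symmetric Information Bottleneck (SIB) \citep{friedman2001,slonim2006} produces both compressions together, each supervising the other. \citet{martini2024} extended SIB to a family of compression costs, the Generalized SIB (GSIB), following the generalization of IB by \citet{strouse2017}. They argued that the simultaneous approach is more data efficient, because the bias of its empirical loss at fixed encoders does not grow with the sizes of the original alphabets.

To profit from this, one has to find the encoders. \citet{martini2024} noticed that the GSIB iteration has exponentially many trivial fixed points, at which the encoders ignore the data, and warned that these might trap it. They did not determine when this happens. For IB, the trivial solution is unstable once $\beta$ exceeds the inverse squared maximal correlation of the two variables \citep{wu2019}, whatever the alphabet size. In GSIB the supervision signal is itself learned, and a nearly trivial encoder supervises very weakly.

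Related effects are known elsewhere. The closest result is by \citet{sarkar2021}. They proved that mean field inference for a two-block stochastic block model converges from a random start to an uninformative optimum when the model parameters are learned along with the labels. The dependence of parameter learning on its starting point was also studied for belief propagation \citep{decelle2011,kawamoto2018}. Tensor power iteration from a random start needs a signal polynomial in the dimension \citep{richard2014,huang2022,wuzhou2024}, and we borrow from that literature the idea of tracking a few small overlaps through a superlinear recursion. These analyses concern specific planted models. We know of no threshold for the symmetric bottleneck, or of one that depends on the whole spectrum of the data.

Here we find such a threshold. We first show that the trivial fixed points attract with order $1+\sqrt2$, which gives a condition for collapse valid for all distributions and all bottleneck sizes. We then locate the transition between collapse and escape. We do this for binary bottlenecks on delocalized distributions, and for bottlenecks of any fixed size on strongly dependent ones. Finally, we calculate how the threshold moves with the number of samples.

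\section{Background: The Symmetric Bottleneck and Its Iteration}

\subsection{The Loss Function and the Updates}

Let $p(x,y)$ be a distribution on finite alphabets with positive marginals. Fix $|T_X|=k\ge2$, $|T_Y|=l\ge2$ and $\alpha_X,\alpha_Y\in(0,1]$, and let $\beta\ge1$. Logarithms are natural. The GSIB loss is
\begin{equation}
L=H(T_X)-\alpha_XH(T_X|X)+H(T_Y)-\alpha_YH(T_Y|Y)-\beta I(T_X;T_Y),
\end{equation}
and SIB is the case $\alpha_X=\alpha_Y=1$. The update of the first encoder is
\begin{equation}
p(t_x|x)\propto\exp\left[\frac1{\alpha_X}\Big(\log p(t_x)-\beta D_{\rm KL}\big(p(t_y|x)\,\|\,p(t_y|t_x)\big)\Big)\right],\label{update}
\end{equation}
and the update of the second is symmetric. We apply them alternately, recomputing all distributions after each one. This is the asynchronous algorithm of \citet{friedman2001}.

We write the successive encoders as $q_{-1},q_0,q_1,\dots$, the first two being the initial ones. Here $q_j(z)$ is the vector of label probabilities given the symbol $z$, which is a value of $X$ for odd $j$ and of $Y$ for even $j$. All encoders have positive entries. Angular brackets average over symbols under $p$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the root mean square and the maximum over symbols, and $\|\cdot\|$ is the Euclidean or Frobenius norm.

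Let $P$ be the conditional expectation operator between the two alphabets, with kernel $P(x,y)=p(y|x)$ and $P(y,x)=p(x|y)$. Let $\Pi$ replace a function by its average, and put $K=P-\Pi$. Define
\begin{equation}
r_j=\avg{q_j},\qquad w_j=q_j-r_j,\qquad C_j=\avg{w_{j-1}(Kw_j)^\top}=\avg{(Kw_{j-1})w_j^\top}.
\end{equation}
The labels produced by $q_{j-1}$ and $q_j$ have the joint law $r_{j-1}(t)r_j(s)+C_j(t,s)$. With $\Lambda_j(t,s)=\log[1+C_j(t,s)/(r_{j-1}(t)r_j(s))]$, Eq.~(\ref{update}) becomes
\begin{equation}
q_{j+1}=\sm(h_j+f_j),\qquad h_j=\frac{\log r_{j-1}+\beta\Lambda_jr_j}{\alpha},\qquad f_j=\frac\beta\alpha\Lambda_jKw_j,\label{softmax}
\end{equation}
where $\alpha$ belongs to the side being updated. Only $f_j$ depends on the symbol, and $\avg{f_j}=0$. We measure the distance from triviality by
\begin{equation}
\varepsilon_j=\max_{t,z}\frac{|w_j(t|z)|}{r_j(t)},\quad
\rho_j=\max_{s,z}\frac{|Kw_j(s|z)|}{r_j(s)},\quad
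\kappa_j=\max_{t,s}\frac{|C_j(t,s)|}{r_{j-1}(t)r_j(s)}.
\end{equation}

\subsection{Random Starts, Collapse, and Escape}

In a {\em random start}, the vectors $q_{-1}(x)$ and $q_0(y)$ are independent and uniform on their probability simplices. For two labels this is the uniform perturbation with which \citet{friedman2001} split clusters, up to its amplitude.

Let $L_j$ and $I_j$ be the loss and the value of $I(T_X;T_Y)$ for the pair $(q_{j-1},q_j)$. The iteration {\em collapses} if $\varepsilon_j\to0$, so that $I(T_X;X)$, $I(T_Y;Y)$ and $I(T_X;T_Y)$ all vanish in the limit. It {\em escapes} if $L_j<0$ for some $j$. The loss never increases (Appendix~\ref{descent}), and the compression costs are nonnegative. Hence an iteration that escapes stays below every trivial solution, and $I_j$ stays bounded away from zero.

We will detect escape with two bounds:
\begin{align}
L_j&\le\log(kl)-\beta I_j\le\log(kl)-\beta\|C_j\|^2/2,\label{pinsker}\\
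L_{j+1}&\le\log(kl)-\beta I_j/\varepsilon_{j-1}\qquad\text{if }0<\varepsilon_{j-1}\le1.\label{amplify}
\end{align}
The first follows from Pinsker's inequality, and the second is derived in Appendix~\ref{descent}.

\section{Results}

The field $f_j$ in Eq.~(\ref{softmax}) is a product of two small quantities: the signal $Kw_j$ and the current correlation $C_j$ between the labels. Independent random encoders have a very small correlation, and $\beta$ has to compensate for it over many steps. We first bound this process in the worst case, and then follow its typical course. Throughout,
\begin{equation}
\lambda=1+\sqrt2,\qquad \frac{\sqrt2}{\lambda}=2-\sqrt2,\qquad\sum_{i\ge1}\lambda^{-i}=\frac1{\sqrt2},\qquad\sum_{i\ge1}i\lambda^{-i}=\frac\lambda2 .
\end{equation}

\subsection{Attraction to the Trivial Fixed Points}

\paragraph{Result 1.} {\em Let $B=16\beta/\min(\alpha_X,\alpha_Y)$ and $\Phi_j=B^{\lambda/\sqrt2}\kappa_j\rho_j^{\sqrt2}$. For any $p$, if $\Phi_j\le1/16$ at some step $j\ge0$, then
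\begin{equation}
\varepsilon_{j+1+i}\le\Phi_j^{\lambda^i/\sqrt2}\qquad\text{for all }i\ge0.
\end{equation}
If all marginal probabilities of $p$ are at most $1/m$, $m\to\infty$, and $\beta=o(m^{1-1/\sqrt2})$, then a random start collapses with probability tending to one.}

\medskip
To prove this, note that $\avg{|w_{j-1}(t|\cdot)|}\le2r_{j-1}(t)$, so that $\kappa_j\le2\rho_j$. Thus $\kappa_j^\lambda\le2^{\sqrt2}\Phi_j\le2^{-\lambda}$, which gives $\kappa_j\le1/2$. Further, since $\lambda>2$,
\begin{equation}
B\kappa_j\rho_j=B^{1-\lambda/2}\kappa_j^{1-1/\sqrt2}\Phi_j^{1/\sqrt2}\le\Phi_j^{1/\sqrt2}\le1.
\end{equation}
The entries of $\Lambda_j$ are at most $2\kappa_j$ in magnitude, so those of $f_j$ are at most $B\kappa_j\rho_j/8$. Hence $q_{j+1}(t|z)/q_{j+1}(t|z')\le\exp(B\kappa_j\rho_j/2)$ for all $t,z,z'$, and
\begin{equation}
\rho_{j+1}\le\varepsilon_{j+1}\le B\kappa_j\rho_j,\qquad\kappa_{j+1}\le\varepsilon_{j+1}\rho_j\le B\kappa_j\rho_j^2 .
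\end{equation}
Substitution gives $\Phi_{j+1}\le\Phi_j^\lambda$, and the first claim follows by induction.

For a random start, $r_{-1}$ and $r_0$ converge to uniform distributions in probability, since their entries have variance at most $1/m$. Thus $\rho_0\le2l$ with probability tending to one. The matrix $p(x,y)-p(x)p(y)$ has zero row and column sums, so independence gives
\begin{equation}
E\|C_0\|^2={\rm const}\cdot\sum_{x,y}\big(p(x,y)-p(x)p(y)\big)^2,\label{czero}
\end{equation}
with a positive constant depending only on $k$ and $l$. The sum is at most $2/m$. Therefore $\kappa_0=O_P(m^{-1/2})$ and $\Phi_0\to0$ in probability, which completes the proof.

The same product structure shows that, for SIB, trivial fixed points with full support are non-strict local minima of the loss, although \citet{martini2024} classify them as saddles. Let $\chi_X^2$ and $\chi_Y^2$ be the $\chi^2$-informations between each variable and its compression. Cauchy--Schwarz gives $I(T_X;T_Y)\le\chi_X^2\chi_Y^2$. Also, an encoder with $\varepsilon\le1$ has information at least $\chi^2/3$. So, near such a point, $L\ge(\chi_X^2+\chi_Y^2)/3-\beta\chi_X^2\chi_Y^2\ge0$.

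\subsection{The Escape Threshold}\label{threshold}

Now consider a sequence of distributions with $n=|Y|\to\infty$. Let $1=\sigma_0\ge\sigma_1\ge\dots$ be the singular values of $p(x,y)/\sqrt{p(x)p(y)}$, so that $\sigma_1$ is the maximal correlation. Define the moments
\begin{equation}
\mu_0=1,\qquad\mu_j=\frac1n\sum_{i\ge1}\sigma_i^{2j}\quad(j\ge1).
\end{equation}
They are the moments of a probability measure on $[0,1]$, and so are nonincreasing and log-convex. We use two conditions.
\begin{itemize}
\item[(A)] All marginal probabilities are $n^{-1+o(1)}$, uniformly, and $\sigma_1=n^{-o(1)}$.
\item[(D)] For each fixed $j\ge1$, $\max_z\sum_{z'}P^j(z,z')^2\le n^{o(1)}\mu_j$.
\end{itemize}
Under (A), $\mu_j\ge n^{-1-o(1)}$, and the average over $z$ of the sum in (D) is $n^{o(1)}\mu_j$. So (D) is a delocalization condition: no symbol has a collision probability far above the average. It holds if the symmetries of $p$ act transitively on each alphabet, or if $p(x,y)/(p(x)p(y))$ is bounded. We will also verify it for empirical distributions.

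\paragraph{Result 2.} {\em Assume (A), and assume either
\begin{itemize}
\item[(i)] $k=l=2$ and (D) holds, or
\item[(ii)] $k$ and $l$ are arbitrary and $\mu_1=n^{-o(1)}$.
\end{itemize}
Define
\begin{equation}
\beta_*=\left(\sqrt{\frac{\mu_1}{n}}\;\prod_{j\ge1}\mu_j^{\lambda^{-j}}\right)^{-(2-\sqrt2)}.\label{betastar}
\end{equation}
For every fixed $\gamma>0$, with probability tending to one, a random start collapses if $\beta\le n^{-\gamma}\beta_*$ and escapes if $\beta\ge n^{\gamma}\beta_*$.}

\medskip
In case (ii), which includes uniform $X=Y$, the threshold is $n^{1-1/\sqrt2+o(1)}$. Thus the exponent in Result~1 is sharp for all $k$, $l$, $\alpha_X$ and $\alpha_Y$. If $p$ is uniform on $d\ge2$ equal disjoint blocks, then $\beta_*=n(d-1)^{-1/\sqrt2}$. With two blocks, $X$ and $Y$ share a perfect bit, and yet $\beta$ must be about $n$.

We write $U\lesssim V$ if $U\le n^{\gamma'}V$ with probability tending to one for every fixed $\gamma'>0$, and $U\approx V$ if both directions hold. A quantity is {\em polynomially small} if it is $\lesssim n^{-\eta}$ for some $\eta>0$. Passing to subsequences, we may assume that $\log\beta/\log n$ and every $\log\mu_j/\log n$ have limits.

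Near a trivial point, Eq.~(\ref{softmax}) is a power iteration of $K$ with a gain of order $\beta\|C_j\|$. This suggests that $w_j$ resembles $A_jK^jw_0$, and has size $a_j$, where
\begin{equation}
\begin{gathered}
A_0=1,\qquad c_0=\sqrt{\mu_1/n},\qquad a_j=A_j\sqrt{\mu_j},\\
A_{j+1}=\beta c_jA_j,\qquad c_{j+1}=A_jA_{j+1}\mu_{j+1}.
\end{gathered}\label{recursion}
\end{equation}
We take Eq.~(\ref{recursion}) as a definition, and put $e_j=\beta c_j^2$. Appendix~\ref{tracking} shows that $\|C_0\|\approx c_0$. If $\log\beta/\log n\to\infty$, escape is then immediate from Eq.~(\ref{pinsker}). We may therefore assume that the limit is finite, so that every $a_j$ is either polynomially small or $\gtrsim1$.

The formula for $\beta_*$ comes from the quantity
\begin{equation}
\Psi_j=\beta^{\lambda/\sqrt2}c_jA_j^{\sqrt2}\prod_{i\ge1}\mu_{j+i}^{\lambda^{-i}},\qquad\Psi_{j+1}=\Psi_j^\lambda,\qquad\Psi_0=(\beta/\beta_*)^{\lambda/\sqrt2},\label{psi}
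\end{equation}
where both identities follow by substitution. The product is at most one and is $\gtrsim n^{-1/\sqrt2}$. In Appendix~\ref{dichotomy} we deduce that all $a_j$, $j\ge1$, are polynomially small if $\beta\le n^{-\gamma}\beta_*$, and that some $a_j$, $j\ge1$, is $\gtrsim1$ if $\beta\ge n^\gamma\beta_*$.

The main work is to show that the nonlinear iteration follows Eq.~(\ref{recursion}). This is delicate because later steps can amplify an error by a factor up to $\sqrt n$ relative to the signal. Let $f_j^\circ$ be $f_j$ minus its unweighted average over the labels. Appendices~\ref{tracking} and \ref{binary} prove the following. {\em Fix $J\ge0$, and suppose that $a_1,\dots,a_J$ are polynomially small. Then, for $0\le j\le J$:
\begin{itemize}
\item[(T1)] $r_{j-1}$ and $r_j$ are polynomially close to uniform, and $\|w_j\|_\infty\lesssim a_j$;
\item[(T2)] $\|C_j\|\approx c_j$, and this is polynomially small;
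\item[(T3)] $\|Kw_j\|_\infty\lesssim A_j\sqrt{\mu_{j+1}}$ and $\|f_j^\circ\|_2\approx\|f_j^\circ\|_\infty\approx a_{j+1}$;
\item[(T4)] on the event that $\beta\|C_j\|^2$ is at most a given constant,
\begin{equation}
\|C_{j+1}\|\gtrsim\frac{\min(a_{j+1}^2,a_{j+1})}{\beta\|C_j\|}.\label{nextC}
\end{equation}
\end{itemize}}

We can now finish the proof of Result~2. Below the threshold, these estimates hold for every fixed $J$. They give
\begin{equation}
\Phi_J\lesssim\beta^{\lambda/\sqrt2}c_JA_J^{\sqrt2}\lesssim n^{1/\sqrt2}\,\Psi_0^{\lambda^J}.
\end{equation}
This is polynomially small for a large enough fixed $J$, and Result~1 implies collapse.

Above the threshold, let $J\ge0$ be the first index with $a_{J+1}\gtrsim1$. If $\beta\|C_J\|^2>2\log(kl)$, the iteration has escaped by Eq.~(\ref{pinsker}). Otherwise Eq.~(\ref{nextC}) gives
\begin{equation}
\beta\|C_{J+1}\|^2\gtrsim\frac{a_{J+1}^2}{\beta\|C_J\|^2}.
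\end{equation}
For $J=0$, the right side is $\approx a_1^2/e_0=\sqrt n\,a_1\gtrsim\sqrt n$, and Eq.~(\ref{pinsker}) shows that $L_1<0$. For $J\ge1$, we get $\beta I_{J+1}\gtrsim1$, while $\varepsilon_J\lesssim a_J$ is polynomially small. Then Eq.~(\ref{amplify}) shows that $L_{J+2}<0$. This proves Result~2.

\subsection{Dependence on the Amount of Data}

In applications, the iteration runs on the empirical distribution of $N$ independent samples, restricted to the observed symbols. Let the true distribution have $n$ symbols on each side and satisfy, for a constant $M$,
\begin{equation}
p(x),\,p(y)\ge\frac1{Mn},\qquad p(x,y)\le\frac M{n^2},\qquad\sigma_1\ge\frac1M.\label{smooth}
\end{equation}
This covers block models with a fixed number of comparable blocks and a fixed contrast.

\paragraph{Result 3.} {\em Let $N=n^{1+\delta+o(1)}\ge n$ with fixed $\delta\ge0$, and define
\begin{equation}
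\zeta(\delta)=(2-\sqrt2)\left[\frac{1+\min(\delta,1)}2+\sum_{j\ge1}\frac{\min(j\delta,1)}{\lambda^j}\right].\label{zeta}
\end{equation}
For every fixed $\gamma>0$, the following hold with probability tending to one over the sample and the random start.
\begin{itemize}
\item[(a)] If $k=l=2$, or if $\delta=0$, the iteration collapses for $\beta\le n^{\zeta(\delta)-\gamma}$ and escapes for $\beta\ge n^{\zeta(\delta)+\gamma}$.
\item[(b)] For all $k$ and $l$, it collapses for $\beta\le n^{1-(1-\min(\delta,1))/\sqrt2-\gamma}$.
\item[(c)] There is a constant $\beta_0(M)$ such that the true and the empirical losses have negative minima for all $\beta\ge\beta_0(M)$.
\end{itemize}}

The proof is in Appendix~\ref{empirical}. On $[0,1]$, the function $\zeta$ is strictly increasing and concave. It is linear between consecutive points $\delta=1/j$, and has a corner at each of them. Its values at $\delta=0$, $1/2$ and $1$ are $0.29\ldots$, $0.73\ldots$ and $1$.

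Consider, for example, $\beta=\sqrt n$ and any bottleneck sizes. A random start escapes with $N=n\log n$ samples, but collapses with $N=n^{3/2}$ samples from the same source. The reason is that sampling noise increases the moments $\mu_j$, which supply the correlation needed to leave the trivial points. Additional data remove this noise.

\section{Conclusion}

We determined when a randomly started GSIB iteration avoids its trivial fixed points. On large alphabets with small marginal probabilities, it fails to do so at every fixed $\beta$. The required $\beta$ is a power of the alphabet size, set by the spectral moments through Eq.~(\ref{betastar}), and it increases with the sample size. The interpolation parameters $\alpha_X,\alpha_Y>0$ do not affect the exponent.

The obstacle lies in the initialization, so it does not contradict the statistical advantages of simultaneous compression. Any starting pair with negative loss is safe from collapse. Under Eq.~(\ref{smooth}), the leading singular functions of $p$ provide such a pair at $\beta$ of order one. This suggests using a spectral method to start the symmetric bottleneck.

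Our results have limits. Escape means reaching a loss below that of every trivial solution, and need not mean finding the global optimum. For more than two labels, we located the threshold only in case (ii) of Result~2, and otherwise proved only collapse bounds. The deterministic limit $\alpha_X=\alpha_Y=0$ is not covered.

\section{Appendix}

\subsection{Appendix: Descent and Amplification}\label{descent}

The descent argument is the standard one for bottleneck iterations \citep{tishby2000,friedman2001}. For an encoder $q$ on the side of $q_{j-1}$, define
\begin{equation}
F(q)=\Big\langle\sum_tq(t|z)\big[\alpha\log q(t|z)-\log r_{j-1}(t)-\beta(\Lambda_jPq_j)(t|z)\big]\Big\rangle .
\end{equation}
By nonnegativity of the Kullback--Leibler divergence, $F(q)$ is at least the loss of the pair $(q,q_j)$ minus the compression cost of $q_j$. Equality holds at $q=q_{j-1}$, and $q_{j+1}$ minimizes $F$. Hence $L_{j+1}\le L_j$.

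To get Eq.~(\ref{amplify}), put $v=1/\varepsilon_{j-1}\ge1$ and consider $q=r_{j-1}+vw_{j-1}$. This is a valid encoder with marginal $r_{j-1}$. Its joint label law with $q_j$ is $r_{j-1}r_j^\top+vC_j$, and
\begin{equation}
\sum_{t,s}\big(r_{j-1}(t)r_j(s)+vC_j(t,s)\big)\Lambda_j(t,s)=vI_j+(v-1)D_{\rm KL}\big(r_{j-1}r_j^\top\,\|\,r_{j-1}r_j^\top+C_j\big).
\end{equation}
Thus $F(q_{j+1})\le F(q)\le H(r_{j-1})-v\beta I_j$. Adding the compression cost of $q_j$, which is at most $H(r_j)$, gives the bound.

\subsection{Appendix: The Deterministic Recursion}\label{dichotomy}

Equation~(\ref{recursion}) gives $e_0=a_1/\sqrt n$ and, for $j\ge1$,
\begin{equation}
c_j=a_{j-1}a_j\sqrt{\frac{\mu_j}{\mu_{j-1}}}\le a_{j-1}a_j,\qquad
e_j=\frac{a_{j-1}a_{j+1}\mu_j}{\sqrt{\mu_{j-1}\mu_{j+1}}}\le a_{j-1}a_{j+1},\label{facts}
\end{equation}
where the last step uses log-convexity.

Suppose that $\beta\ge n^\gamma\beta_*$ and that all $a_j\lesssim1$. Then $c_j\lesssim1$ and $A_j\lesssim\sqrt n$, so the limit superior of $\log\Psi_j/\log n$ has a bound independent of $j$. This contradicts Eq.~(\ref{psi}). Hence some $a_j$, $j\ge1$, is not polynomially small.

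Now suppose that $\beta\le n^{-\gamma}\beta_*$, so that every $\Psi_j$ is polynomially small. With $\tau_j=\beta A_j^2\mu_{j+1}$, we have
\begin{equation}
a_{j+1}^2=e_j\tau_j,\qquad e_{j+1}=e_j\tau_j^2 .
\end{equation}
Log-convexity gives $\mu_{j+i}\ge\mu_j(\mu_{j+1}/\mu_j)^i$. Inserting this into Eq.~(\ref{psi}), we find
\begin{equation}
\Psi_j^2\ge e_j\,(\beta\mu_{j+1}/\mu_j)^\lambda\,a_j^{2\sqrt2}=e_j\tau_j^\lambda/a_j^2.\label{psilower}
\end{equation}
Since $a_0=1$ and $\tau_0=ne_0\ge e_0$, this shows that $e_0$ is polynomially small. Assume that $e_j$ is polynomially small and $a_j\lesssim1$. By Eq.~(\ref{psilower}), $e_j\tau_j^\lambda$ is polynomially small, and hence so is $e_j\tau_j^t$ for every $t\in[0,\lambda]$. Taking $t=1$ and $t=2$ shows that $a_{j+1}$ and $e_{j+1}$ are polynomially small, which closes the induction.

\subsection{Appendix: Tracking the Iteration}\label{tracking}

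We use the inequality of \citet{carbery2001}. If $F$ is a nonzero polynomial of degree at most $d$ in a point drawn uniformly from a convex body, then
\begin{equation}
\Pr\big[|F|\le t\,(EF^2)^{1/2}\big]\le{\rm const}\cdot d\,t^{1/d},
\end{equation}
with an absolute constant. Together with Markov's inequality, this shows that $F\approx EF$ for any nonnegative polynomial $F$ of bounded degree in the random start. By (A) and the formula for the Hilbert--Schmidt norm, for rows $z$ whose $j$-step walks end in $Y$,
\begin{equation}
\sum_zp(z)\sum_yK^j(z,y)^2\approx\mu_j.\label{HS}
\end{equation}

Choose $\eta\in(0,1/8)$ such that, with $\theta=n^{-\eta}$, we have $a_j\lesssim\theta^2$ for $1\le j\le J$. By Eq.~(\ref{facts}), $c_j\lesssim\theta^2$ for $j\le J$, and $e_j\lesssim\theta^2$ for $j<J$. We prove (T1)--(T4) by induction on $j$, with the distances in (T1) being $\lesssim\theta^2$.

\paragraph{(T1) and (T2) at the start.} The marginals $r_{-1}$ and $r_0$ are within $\lesssim n^{-1/2}$ of uniform, and $a_0=1$. By (A), the sum in Eq.~(\ref{czero}) is $\approx\mu_1/n$. Hence $\|C_0\|\approx c_0$.

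\paragraph{Expansions.} Given (T1) and (T2) at step $j$, Taylor expansion gives
\begin{equation}
\|\Lambda_j-klC_j\|\lesssim\theta^2\|C_j\|,\qquad h_j=\alpha^{-1}\log r_{j-1}+O(\beta\|C_j\|^2).\label{expand}
\end{equation}
The first-order term in $\Lambda_jr_j$ vanishes because the rows of $C_j$ sum to zero. The first bound in (T3) therefore implies $\|f_j\|_\infty\lesssim a_{j+1}$. So, to prove (T3), we need that bound and $\|f_j^\circ\|_2\gtrsim a_{j+1}$.

\paragraph{(T3) in case (ii).} Here $\mu_j\ge\mu_1^j\approx1$ for all fixed $j$. Thus $\|Kw_j\|_\infty\le\|w_j\|_\infty\lesssim A_j\sqrt{\mu_{j+1}}$. For $j\ge1$,
\begin{equation}
\avg{w_{j-1}\cdot f_j^\circ}=\frac\beta\alpha\sum_{t,s}\Lambda_j(t,s)C_j(t,s)\approx e_j .
\end{equation}
Cauchy--Schwarz and Eq.~(\ref{facts}) then give $\|f_j^\circ\|_2\gtrsim e_j/a_{j-1}\approx a_{j+1}$.

For $j=0$, let $S=\avg{Kw_0(Kw_0)^\top}$. Averaging over $q_{-1}$ gives
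\begin{equation}
E[C_0^\top C_0\,|\,q_0]={\rm const}\cdot\sum_xp(x)^2Kw_0(x)Kw_0(x)^\top\succeq n^{-1-o(1)}S .
\end{equation}
Hence the polynomial $\|C_0Kw_0\|_2^2=\tr(C_0^\top C_0S)$ has mean $\gtrsim E(\tr S)^2/n\gtrsim\mu_1^2/n$, by Eq.~(\ref{HS}). So $\|C_0Kw_0\|_2\gtrsim c_0$. The entries of $C_0Kw_0$ sum to zero over the labels, and Eq.~(\ref{expand}) gives $\|f_0^\circ\|_2\gtrsim a_1$. Case (i) is treated in Appendix~\ref{binary}.

\paragraph{(T4).} If $\beta\|C_j\|^2$ is bounded, then so is $h_j$. For a vector $f$ with zero sum, the derivative of $f\cdot\sm(h_j+vf)$ in $v$ is the variance of the entries of $f$ under $\sm(h_j+vf)$. This is always nonnegative, and is at least ${\rm const}\cdot\|f\|^2$ for $0\le v\le\min(1,1/\|f\|)$. Therefore
\begin{equation}
f\cdot\big[\sm(h_j+f)-\sm(h_j)\big]\ge{\rm const}\cdot\min(\|f\|^2,\|f\|).
\end{equation}
We set $f=f_j^\circ(z)$ and average over $z$. Since $\avg{f_j^\circ}=0$, the left side becomes
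\begin{equation}
\avg{w_{j+1}\cdot f_j}=\frac\beta\alpha\sum_{t,s}\Lambda_j(t,s)C_{j+1}(s,t)=O(\beta\|C_j\|\,\|C_{j+1}\|).
\end{equation}
The right side is at least ${\rm const}\cdot\|f_j^\circ\|_2^2/\max(1,\|f_j^\circ\|_\infty)$. With (T3), this gives Eq.~(\ref{nextC}).

\paragraph{(T1) and (T2) at step $j+1\le J$.} Now $e_j$ and $a_{j+1}$ are $\lesssim\theta^2$. So $h_j+f_j$ is within $\lesssim\theta^2$ of a constant vector, and $r_{j+1}$ is within $\lesssim\theta^2$ of uniform. Since softmax is Lipschitz, $\|w_{j+1}\|_\infty\lesssim a_{j+1}$. Then
\begin{equation}
\|C_{j+1}\|\le\|w_{j+1}\|_\infty\|Kw_j\|_\infty\lesssim a_{j+1}A_j\sqrt{\mu_{j+1}}=c_{j+1}.
\end{equation}
Finally, (T4) gives the matching bound $\|C_{j+1}\|\gtrsim a_{j+1}^2/(\beta c_j)=c_{j+1}$.

\subsection{Appendix: Binary Bottlenecks}\label{binary}

It remains to prove (T3) in case (i), within the induction above. We use the labels $\pm1$, and put $u_j=q_j(+|\cdot)-q_j(-|\cdot)$ and $\bar u_j=\avg{u_j}$. The entries of $u_0$ are independent and uniform on $[-1,1]$. Equation~(\ref{softmax}) reads
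\begin{equation}
u_{j+1}=\tanh(b_j+g_jKu_j),\qquad g_j=\frac\beta{4\alpha}\sum_{t,s}ts\,\Lambda_j(t,s),
\end{equation}
where $2b_j=h_j(+)-h_j(-)$ and $f_j^\circ(\pm)=\pm g_jKu_j$. Given (T1) and (T2), Eq.~(\ref{expand}) shows that $|g_j|\approx\beta c_j$.

The difference $(\Lambda_jr_j)(+)-(\Lambda_jr_j)(-)$ is an analytic function of $\bar u_{j-1}$, $\bar u_j$ and the covariance of $u_{j-1}$ and $u_j$. It vanishes to second order in the covariance, and vanishes identically when $\bar u_{j-1}=\bar u_j=0$. Since $e_j\lesssim\theta^2$ for $j<J$, it follows that
\begin{equation}
|b_j|\lesssim|\bar u_{j-1}|+|\bar u_j|\qquad(j<J).\label{bias}
\end{equation}

\paragraph{An odd comparison sequence.} Let $\psi$ be the continuously differentiable function that equals $\tanh$ on $[-\theta,\theta]$ and is affine on either side of this interval. It is odd, $1-\theta^2\le\psi'\le1$, and $\psi'$ is $1$-Lipschitz. For parameters $G_1,\dots,G_J\in[-n,n]$, define
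\begin{equation}
\xi_0=u_0,\qquad\xi_j=\psi(G_jK\xi_{j-1})/G_j,
\end{equation}
with $\xi_j=K\xi_{j-1}$ if $G_j=0$. We claim that, uniformly over all parameters and $j\le J$,
\begin{equation}
\begin{gathered}
\|K\xi_j-K^{j+1}u_0\|_\infty\lesssim\theta^2\sqrt{\mu_{j+1}},\qquad|\avg{\xi_j}|\lesssim n^{-1/2},\\
\|K^{j+1}u_0\|_\infty\approx\|K^{j+1}u_0\|_2\approx\sqrt{\mu_{j+1}}.
\end{gathered}\label{odd}
\end{equation}

First fix the parameters. The Jacobian of $\xi_j$ with respect to $u_0$ is $D_jK\cdots D_1K$, where the $D_i$ are diagonal with entries in $[1-\theta^2,1]$. Entrywise, $|K|\le P+\Pi$ and $(P+\Pi)^i=P^i+(2^i-1)\Pi$. Expanding the matrix products as sums over paths, we get the entrywise bound
\begin{equation}
|KD_jK\cdots D_1K-K^{j+1}|\le j\theta^2\big(P^{j+1}+2^{j+1}\Pi\big).
\end{equation}
The rows of $\Pi$ have Euclidean norm $\approx n^{-1/2}\lesssim\sqrt{\mu_{j+1}}$. By (D), each coordinate of $K\xi_j-K^{j+1}u_0$ is thus a Lipschitz function of $u_0$ with constant $\lesssim\theta^2\sqrt{\mu_{j+1}}$. Likewise, each coordinate of $K^{j+1}u_0$ has Lipschitz constant $\lesssim\sqrt{\mu_{j+1}}$. The gradient of $\avg{\xi_j}$ is dominated by a row of $2^j\Pi$, so its Lipschitz constant is $\lesssim n^{-1/2}$.

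All these functions are odd in $u_0$, and so have mean zero. A $1$-Lipschitz function of a uniform point of $[-1,1]^n$ deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$. This follows from Gaussian concentration \citep{ledoux2001}, since the uniform law is a contraction of the Gaussian one. Taking $t=\log n$ gives the upper bounds in Eq.~(\ref{odd}) simultaneously for all coordinates and all parameters on a grid of spacing $n^{-2}$.

To pass to all parameters, note that $\|\xi_j\|_\infty\le2^j$ and $|\partial_G(\psi(Gv)/G)|\le v^2/2$. Thus $\xi_j$ is $O(1)$-Lipschitz in the parameters in the maximum norm, and the grid error $O(n^{-2})$ is negligible. The lower bound on $\|K^{j+1}u_0\|_2$ follows from Eq.~(\ref{HS}) and the Carbery--Wright inequality. This proves Eq.~(\ref{odd}).

\paragraph{Comparison with the iteration.} Because Eq.~(\ref{odd}) is uniform, we may use the random parameters $G_j=g_0\cdots g_{j-1}$, with $G_0=1$. They satisfy $|G_j|\approx A_j\lesssim\sqrt n$. We add two statements to the induction hypothesis:
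\begin{equation}
\operatorname{osc}(u_j-G_j\xi_j)\lesssim\theta A_jn^{-1/2},\qquad|\bar u_j|\lesssim(n\mu_j)^{-1/2},\label{compare}
\end{equation}
where $\operatorname{osc}$ is the maximum minus the minimum. Both hold at $j=0$, and also $|\bar u_{-1}|\lesssim n^{-1/2}$. Since $\|Kv\|_\infty\le\operatorname{osc}v$, Eqs.~(\ref{odd}) and (\ref{compare}) give
\begin{equation}
\|Ku_j-G_jK^{j+1}u_0\|_\infty\lesssim\theta A_j\sqrt{\mu_{j+1}} .
\end{equation}
Hence both norms of $Ku_j$ are $\approx A_j\sqrt{\mu_{j+1}}$, which proves (T3) at step $j$.

To advance Eq.~(\ref{compare}) to $j+1\le J$, put $v=g_jKu_j$ and $v'=G_{j+1}K\xi_j$. Both have maximum norm $\lesssim a_{j+1}\lesssim\theta^2$, so $G_{j+1}\xi_{j+1}=\tanh v'$ with probability tending to one. Moreover, $\|v-v'\|_\infty\lesssim\theta A_{j+1}n^{-1/2}$. By Eq.~(\ref{bias}), (T1) and the monotonicity of the moments, $|b_j|\lesssim\min(\theta^2,(n\mu_j)^{-1/2})$. The addition formula gives
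\begin{equation}
\tanh(b_j+v)-\tanh b_j-\tanh v=-\tanh b_j\,\tanh v\,\tanh(b_j+v).
\end{equation}
The right side has magnitude $\lesssim(n\mu_j)^{-1/2}a_{j+1}\theta^2\le\theta^2A_{j+1}n^{-1/2}$. Therefore
\begin{equation}
\|u_{j+1}-\tanh b_j-G_{j+1}\xi_{j+1}\|_\infty\lesssim\theta A_{j+1}n^{-1/2},
\end{equation}
which is the first part of Eq.~(\ref{compare}). Averaging, and using $A_{j+1}\lesssim\mu_{j+1}^{-1/2}$, we obtain
\begin{equation}
|\bar u_{j+1}|\lesssim(n\mu_j)^{-1/2}+A_{j+1}n^{-1/2}\lesssim(n\mu_{j+1})^{-1/2}.
\end{equation}
This is the second part, and the induction is complete.

\subsection{Appendix: Empirical Distributions}\label{empirical}

Hats denote empirical quantities, and $N_x$, $N_y$, $N_{xy}$ are counts. By Chernoff's bound, all $N_x$ and $N_y$ are $\lesssim N/n$. Hence
\begin{equation}
1+\sum_{i\ge1}\hat\sigma_i^2=\sum_{x,y}\frac{N_{xy}^2}{N_xN_y}\ge\frac N{\max N_x\max N_y}\gtrsim\frac{n^2}N .\label{chi}
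\end{equation}
If $\delta=0$, every observed symbol has probability $\approx1/n$, and $\hat\sigma_1^2\ge\hat\mu_1\approx1$. So (A) and case (ii) of Result~2 hold. This proves (a) and (b) for $\delta=0$.

Let $\delta>0$. The empirical marginals are then $(1+o(1))$ times the true ones, uniformly. We use the matrix Bernstein inequality \citep{tropp2012}. A sum of independent centered $n\times n$ matrices $Z_i$, with $\|Z_i\|_{\rm op}\le U$ and $\|\sum EZ_iZ_i^\top\|_{\rm op},\|\sum EZ_i^\top Z_i\|_{\rm op}\le V$, has operator norm $O(\sqrt{V\log n}+U\log n)$ with probability tending to one. For $\hat p-p$, we can take $U=2/N$ and $V=M/(nN)$. Thus $\|\hat p-p\|_{\rm op}\lesssim(nN)^{-1/2}$. Weyl's inequality gives $\hat\sigma_1=\sigma_1+o(1)$, so (A) holds.

Write $\hat P=Q+R$, where $Q(z,z')=p(z,z')/\hat p(z)$. The entries of $Q$ are $O(1/n)$. The matrix $R$ has bounded absolute row sums, and $\|R\|_{\rm op}\lesssim n^{-\delta/2}$. By stationarity, all powers of $\hat P$ have bounded column sums. In the identity
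\begin{equation}
\hat P^j=R^j+\sum_{i=0}^{j-1}R^iQ\hat P^{j-1-i},
\end{equation}
the sum therefore has entries $O(1/n)$. Consequently,
\begin{equation}
\hat\mu_j\lesssim\max_z\sum_{z'}\hat P^j(z,z')^2\lesssim n^{-\min(j\delta,1)} .
\end{equation}
Conversely, $\hat\mu_j\ge\hat\sigma_1^{2j}/n\gtrsim1/n$. For $\delta<1$, Eq.~(\ref{chi}) also gives $\hat\mu_j\ge\hat\mu_1^j\gtrsim n^{-j\delta}$. So $\hat\mu_j\approx n^{-\min(j\delta,1)}$, and (D) holds. Since $\hat\sigma_1^{2j}/n\le\hat\mu_j\le1$, we may take the limit term by term in the logarithm of Eq.~(\ref{betastar}). This gives Eq.~(\ref{zeta}), and Result~2 proves (a).

For arbitrary $k$ and $l$, we have $\kappa_0\lesssim\sqrt{\hat\mu_1/n}$ by Eq.~(\ref{czero}), and $\rho_0\lesssim\sqrt{\hat\mu_1}$ by (D) and Hoeffding's inequality. Thus $\Phi_0$ is polynomially small when $\beta\le n^{1-1/\sqrt2-\gamma}\hat\mu_1^{-1/\sqrt2}$. Result~1 proves (b).

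For (c), let $\varphi(x)$ and $\varphi'(y)$ be the singular functions of $P$ for $\sigma_1$, with mean zero and variance one. By Eq.~(\ref{smooth}), $p(x,y)\le M^3p(x)p(y)$. Hence $|\varphi|=|P\varphi'|/\sigma_1\le M^4$, and likewise for $\varphi'$. The two-label encoders $(1\pm\varphi/M^4)/2$ and $(1\pm\varphi'/M^4)/2$ produce $\pm1$ labels with covariance at least $M^{-9}$. By the law of large numbers, the empirical covariance is at least half of this with probability tending to one. Pinsker's inequality then makes both losses negative for all $\beta\ge\beta_0(M)$.

\end{document}
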